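# Wash orders in day-ahead electricity markets: a characterization of welfare maximization and its consequences for European rules

Claude

*Autonomous unpublished manuscript*

**Abstract**

Day-ahead auctions with block orders often have no Walrasian equilibrium, and the market operator must then choose a dispatch on other grounds. We show that one robustness requirement settles this choice. A clearing rule is *wash-proof* if withdrawing orders whose executed quantities cancel out never changes which other blocks are accepted. We consider deterministic rules for one area and at least two periods, with stepwise, interpolated and block orders, and with no bounds on quantities or limit prices. Every wash-proof rule that selects the equilibrium when a strict one exists maximizes welfare in every market. Such a rule is incompatible with European pricing requirements, and is not computable in polynomial time unless P = NP. The characterization is false with one period. We also show that, without limits on the number and size of blocks, a participant can make the European market model return nearly its preferred admissible prices within any bounded region. It needs only bounds on the other orders, and the blocks it uses cancel out in every feasible dispatch.

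**Keywords:** Auctions/bidding, block orders, equilibrium prices, market manipulation, consistency.

**JEL classifications:** C61, D44, D47

## 1 Introduction

### Day-ahead markets without equilibrium

A block order must be executed entirely or not at all. With such orders, there may be no prices at which the quantities that participants wish to trade are balanced. In 2023 data, Hübner [5] finds an equilibrium on more than 80% of the days studied in some European countries, and on fewer than 20% in others.

Market designs differ in what they do on the remaining days. One option is to keep the dispatch of maximum welfare and support it with side payments [4, 12]. European exchanges use strict linear prices, and only consider dispatches in which no accepted order loses money [7, 9]. Other proposals use markups and give up exact optimality in return for simpler computations [1, 11].

Madani and Van Vyve [7] gave a compact formulation of the European Market Model (EMM), and concluded by asking what it could tell about market design. In particular, they suggested optimizing other objectives under the same pricing constraints, such as opportunity costs (see also [8]). This raises a broader question: *among all the ways of extending equilibrium to markets that have none, is any one singled out?*

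We approach it through a basic property of Walrasian equilibria. If some orders buy exactly what they sell in each period, they can be deleted, and what remains is still an equilibrium. EMM lacks the corresponding property.

**Example 1.** In one period, a divisible order buys 1000 MWh at a limit of 200. Two divisible orders sell 700 MWh at 40 and 500 MWh at 150. A block sells 400 MWh at 30. The equilibrium price is 40, the block is accepted, and welfare is 164,000.

The owner of the 700 MWh now adds two blocks of 3000 MWh, one buying at 200 and one selling at 150. They are too large to be executed separately. Together they add 150,000 to the objective, but they need a price of at least 150, and hence the rejection of the 400 MWh block. EMM rejects that block and reports a welfare of 277,000. The two added blocks cancel in energy and in money, and their owner's profit rises from 0 to 77,000.

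### Contribution and structure of this article

One might hope to remove this effect with another objective or another algorithm. Theorem 1 shows what this requires. For one area, at least two periods and unrestricted bids, a deterministic rule that respects strict equilibria and is unaffected by self-cancelling orders must maximize welfare exactly, without pricing constraints.

The rule is not assumed to optimize anything, nor to be anonymous, continuous, monotone or Pareto efficient. The theorem therefore covers heuristics and rounding procedures as well as alternative objectives.

The closest work on electricity auctions that we know of is by Csercsik [3]. He gives examples in which a bidder misreports a minimum income condition, exploits the welfare objective and pushes out a rival. That bidder does trade, and the analysis concerns two particular objectives. Stevens, Cramton and Toniotti [15] study how financial traders with convex bids affect non-convex auctions. Meeus, Verhaegen and Belmans [10] assess restrictions on block orders by simulation.

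Our requirement is a consistency axiom in the sense surveyed by Thomson [17]. It is related to non-bossiness [14] and to immunity to false-name bids [18]. Lensberg [6] derives additive objectives from consistency in bargaining problems, but assumes Pareto optimality. In form, Theorem 1 resembles Roberts' theorem [13], where truthfulness on an unrestricted domain forces affine maximization. For a fixed integer matrix, consistent choices of solutions need not come from any linear objective [16, Chapter 10], and our proof relies on the freedom to add orders. To our knowledge, the characterization is new.

Section 2 gives the model. Section 3 states the theorem and proves it for markets with block orders only, and Section 4 adds hourly orders. Section 5 returns to European rules and generalizes Example 1. Two routine verifications are left to the appendix.

## 2 Day-ahead Markets and Clearing Rules

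### 2.1 Description and notations

We use the model of [7] with one area and $T$ periods. All data are rational. Purchases are positive and sales are negative. We write $e_t$ for the unit vectors and $\mathbf 1$ for their sum.

**Hourly orders.** An hourly order has a period, a quantity $Q\neq0$, and prices $P_0,P_1$ with $Q(P_1-P_0)\le 0$. Executing a fraction $x\in[0,1]$ gives the net purchase $Qx$ and the concave value
$$Q\big(P_0x+(P_1-P_0)x^2/2\big).$$
The order is stepwise if $P_0=P_1$, and interpolated otherwise.

**Block orders.** A block $j$ has an identifier, a value $v_j$, and a non-zero quantity vector $q_j$. Either $q_j\ge0$ (a buy block) or $q_j\le 0$ (a sell block). Its limit price is $v_j/(\mathbf 1\cdot q_j)$.

At prices $p$, the block is in-the-money (ITM), at-the-money (ATM) or out-of-the-money (OTM) according as its surplus $v_j-q_j\cdot p$ is positive, zero or negative. We write $q(S)$ and $v(S)$ for sums over a set $S$.

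**Dispatches.** A *market* $M$ is a finite set of orders. Its volume $\operatorname{vol}(M)$ is the sum of the $\ell_1$ norms of their quantities. A *dispatch* $(x,S)$ consists of hourly executions and a set of accepted blocks, with total net purchase zero in each period. Its *welfare* is its total value.

A selection $S$ is *feasible* if it belongs to a dispatch, and $W_M(S)$ is then the largest welfare of such a dispatch. A dispatch attaining $W_M(S)$ is *cleared*. By convex duality, a dispatch is cleared exactly when it has *supporting prices*, at which each hourly execution maximizes the surplus of its order.

**European rules.** A *European solution* is a cleared dispatch with supporting prices at which no accepted block is OTM. EMM maximizes welfare over European solutions.

### 2.2 Two requirements on clearing rules

A *clearing rule* $f$ assigns a feasible selection $f(M)$ to every market. It may use block identifiers in any way. It sees hourly orders through the aggregated supply and demand curves: cutting an hourly order into two consecutive segments does not change $f(M)$.

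**Definition 1.** A *strict equilibrium* is a dispatch with supporting prices at which all accepted blocks are ITM and all rejected blocks are OTM. A rule is *competitive* if $f(M)=S$ whenever $M$ has a strict equilibrium with selection $S$.

Such a selection is the unique welfare maximizer, because welfare equals total surplus at any prices. In particular, EMM is competitive.

**Definition 2.** A set $N\subseteq M$ is a *wash set* of a dispatch if its executed quantities sum to zero in each period. A rule is *wash-proof* if
$$f(M\setminus N)=f(M)\setminus N$$
whenever $N$ is a wash set of some cleared dispatch $(x,f(M))$.

A wash set may contain rejected orders. Under linear prices, its net payment is zero.

**Remark 1.** For a wash-proof rule, competitiveness need only be checked in very liquid markets. Take rational prices $p$ at which no block is ATM, and add in each period a buy and a sell step order with limit $p_t$. Suppose that $f$ always accepts exactly the ITM blocks once these orders are large enough.

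If $p$ supports a strict equilibrium of the original market, leaving the added orders unexecuted gives a cleared dispatch. They form a wash set and can be removed. Since strict equilibrium prices can be taken rational, $f$ is competitive.

## 3 A Characterization of Welfare Maximization

### 3.1 Statement and first consequences

**Theorem 1.** *Consider one area and $T\ge2$ periods, with no bounds on quantities or limit prices. If a clearing rule is competitive and wash-proof, then $f(M)$ maximizes $W_M$ over all feasible selections, for every market $M$. Conversely, welfare maximization with ties broken by a fixed priority order on blocks is competitive and wash-proof.*

The appendix proves the converse and shows that the first statement fails for $T=1$.

**Corollary 1.** *In the setting of Theorem 1, let $f$ be competitive and wash-proof.*

*(i) In some market, $f$ accepts a set of blocks of which at least one loses money, whatever the linear prices.*

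*(ii) Unless P = NP, $f$ is not computable in polynomial time.*

*Proof.* (i) In one period, take a block buying 2 at limit 3, and two blocks selling 1 at limits 0 and 5. Accepting all three gives welfare 1, so $f$ does so. No price is both at most 3 and at least 5.

(ii) Take a buy block of size $s$ at limit 1, and sell blocks of sizes $s_1,\dots,s_n$ at limit 0. The buy block is accepted exactly when some of the $s_i$ sum to $s$. Deciding this is NP-complete [2]. $\square$

Both statements carry over to areas coupled by a lossless network. It suffices to place all orders in one area and use its prices everywhere.

To prove Theorem 1, we add auxiliary orders to a market on which the rule is inefficient. If they cancel out, the rule must repeat its original choice. We then exclude every outcome of the enlarged market by finding a balanced part of it on which the rule is already known to behave differently.

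Until the end of Section 4, $T\ge 2$ and $f$ is competitive and wash-proof.

### 3.2 Reserves and tokens

Fix a rational $\delta>0$ and let $\Lambda=\delta\mathbb Z^T$. A *reserve* is a set $D$ of blocks with a common value $B>0$ and quantities of the form $\pm\delta e_t$. These blocks buy at a high price or sell at a low one.

A statement holds *for all large reserves with total $b$* if it holds whenever $q(D)=b$ and both $B$ and the number of blocks of each of the $2T$ kinds exceed some thresholds. The thresholds may depend on $b$, $\delta$ and the other orders in the statement.

**Lemma 1.** *(i) Suppose that the executed quantities of $M'\subseteq M$ sum to zero in a cleared dispatch $(x,f(M))$. Then $f(M')=f(M)\cap M'$, and $M'$ has no strict equilibrium with another selection.*

*(ii) Let $D$ be a reserve with total $b$. In each period, the reserve blocks rejected by $f(M\cup D)$ all have the same sign. In all, at most $(\operatorname{vol}(M)+\|b\|_1)/\delta$ reserve blocks are rejected.*

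*Proof.* (i) The complement of $M'$ is a wash set.

(ii) Two opposite reserve blocks form a market with a strict equilibrium at $p=0$ in which both are accepted. By (i), they cannot both be rejected. The bound then follows from the balance equations. $\square$

Thus a large reserve always has many accepted blocks of every kind. Any set of orders of $M$ whose executed quantities sum to a vector of $\Lambda$ can be *offset*, that is, completed into a wash set with at most $\operatorname{vol}(M)/\delta$ accepted reserve blocks. Removing that many blocks leaves a large reserve.

We now describe the main device. Let $A$ be a finite set of blocks with quantities in $\Lambda$. Let $Z=\{q(Y):Y\subseteq A\}$, and let $b$ satisfy $-b\in Z$. Choose $K\in\mathbb Q^T$ such that:

- the vectors $K-b-z$, for $z\in Z$, have positive entries and are pairwise linearly independent;
- $kK\notin\Lambda$ for $k=1,\dots,|Z|$.

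This is possible because $T\ge2$: a large vector $K$ need only avoid finitely many lines and lattices.

The *anchor* $\alpha$ is a block with quantity $-K$ and value $B$. For $z\in Z$, the *token* $\tau_z$ is a block with quantity $K-b-z$. Its value $w_z$ will be chosen independently of the reserve.

For $Y,Y'\subseteq A$ with $q(Y)\ne q(Y')$, say that $Y'$ *displaces* $Y$ if there are prices at which

- $\tau_{q(Y')}$ and all blocks of $Y'\setminus Y$ are ITM, and
- $\tau_{q(Y)}$ and all blocks of $Y\setminus Y'$ are OTM.

**Lemma 2.** *Suppose that the token values are such that every $Y\subseteq A$ with $q(Y)\neq-b$ is displaced. Then, for all large reserves $D$ with total $b$, we have $f(A\cup D)=Y\cup D$ for some $Y\subseteq A$ that is not displaced.*

*Proof.* Apply $f$ to the market consisting of $A$, $D$, the anchor and all tokens. The prices used below come from a finite list that does not depend on $D$. We take $B$ so large that the anchor and the reserve are ITM at all of them.

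*The anchor and exactly one token are accepted.* If $k$ tokens and $a\in\{0,1\}$ anchors are accepted, balance gives $(k-a)K\in\Lambda$. Hence $k=a$. The market $\{\alpha,\tau_{-b}\}$ has a strict equilibrium accepting both blocks, at any fixed prices for which $\tau_{-b}$ is ITM. Lemma 1(i) therefore excludes $k=a=0$.

Let $\tau_z$ be the accepted token, $Y$ the accepted part of $A$, and $D_0$ the rejected part of $D$. Balance reads
$$q(D_0)=q(Y)-z. \tag{1}$$

*The whole reserve is accepted.* Suppose $D_0\ne\emptyset$. By Lemma 1(ii), $q(D_0)\neq0$, so $z'=q(Y)$ differs from $z$. By linear independence, there are prices at which $\tau_z$ is OTM and $\tau_{z'}$ is ITM.

Consider the submarket formed by $\alpha$, $\tau_z$, $\tau_{z'}$, $D_0$ and accepted reserve blocks offsetting $\{\alpha,\tau_z\}$. By (1), accepting everything in it except $\tau_z$ is balanced. This is a strict equilibrium, contradicting Lemma 1(i). Hence $D_0=\emptyset$ and $z=q(Y)$.

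*The set $Y$ is not displaced.* Suppose that $Y'$ displaces it. Take the submarket formed by $Y\triangle Y'$, $\tau_{q(Y)}$, $\tau_{q(Y')}$, $\alpha$ and accepted reserve blocks offsetting them. Reversing the decisions on $Y\triangle Y'$ and on the two tokens preserves balance. At the displacing prices this is a strict equilibrium, again contradicting Lemma 1(i).

By hypothesis, $q(Y)=-b$. The accepted token thus has quantity $K$, so the anchor and the tokens form a wash set. Removing them proves the lemma. $\square$

**Lemma 3.** *If $-b\in Z$, then $D\subseteq f(A\cup D)$ for all large reserves $D$ with total $b$.*

*Proof.* Let $Y^+$ be the set of buy blocks of $A$, and let $z^+=q(Y^+)$. No other subset has this total, since $Y^+$ is the unique maximizer of $\mathbf 1\cdot q(Y)$. Let $\lambda>0$ exceed all limit prices of $A$ in absolute value.

Give $\tau_{-b}$ the limit price $2\lambda$. If $z^+\ne-b$, give $\tau_{z^+}$ the limit price $0$. Give all other tokens the limit price $-2\lambda$.

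At prices $-\lambda\mathbf 1$, the set $Y^+$ displaces every $Y$ with $q(Y)\notin\{-b,z^+\}$. If $z^+\neq-b$, then at prices $\lambda\mathbf 1$ any set with total $-b$ displaces $Y^+$. Lemma 2 applies. $\square$

### 3.3 Markets with block orders only

To *switch* a block is to reverse the decision on it. Relative to a selection $Y^0$, switching $j$ changes total quantity and value by
$$(m_j,g_j)=\begin{cases}(q_j,v_j)&\text{if } j\notin Y^0,\\ (-q_j,-v_j)&\text{if } j\in Y^0.\end{cases}$$
We first treat improvements in which one switch balances several switches of the opposite sign.

**Lemma 4.** *Let $A=\{0,1,\dots,r\}$ have quantities in $\Lambda$, and let $Y^0\subseteq A$. Suppose that $m_1,\dots,m_r$ are all non-negative or all non-positive, that $m(A)=0$, and that $G=g(A)>0$. Then, for all large reserves $D$ with total $-q(Y^0)$,*
$$f(A\cup D)=(A\setminus Y^0)\cup D.$$

*Proof.* First, a set $Y'$ that differs from $Y$ in one block displaces $Y$ whenever
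$$v(Y')+w_{q(Y')}>v(Y)+w_{q(Y)}. \tag{2}$$
Indeed, by linear independence we can choose $p$ so that the old token has surplus $-\epsilon$ and the new one has surplus $\epsilon$. Then
$$\big(q(Y')-q(Y)\big)\cdot p=w_{q(Y)}-w_{q(Y')}+2\epsilon.$$
For small $\epsilon>0$ this is less than $v(Y')-v(Y)$. So the switched block is ITM if it enters, and OTM if it leaves.

For $i\ge1$ put $s_i=\|m_i\|_1$, and let $\bar s=\sum_{i\ge1} s_i$. Number these blocks so that $g_i/s_i$ is non-increasing. Let $\Gamma$ be the concave piecewise linear function on $[0,\bar s]$ through the points $(s_1+\dots+s_i,\ g_1+\dots+g_i)$, $i=0,\dots,r$. Choose a rational $\mu>\max_{i\ge1}(-g_i/s_i)$, and define
$$\omega(s)=\begin{cases}-\Gamma(s)+Gs/(2\bar s)&\text{if }0\le s\le \bar s,\\ \mu s&\text{if }-\bar s\le s\le0.\end{cases}$$
Set $w_z=\omega(s)$ with $s=\pm\mathbf 1\cdot(z-q(Y^0))$, where the sign is that of $m_1,\dots,m_r$.

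We check with (2) that every selection other than $A\setminus Y^0$ is displaced by switching one more block.

(a) *Block $0$ and some other block are unswitched.* Let $i\ge1$ be the first unswitched block. Then $s\ge s_1+\dots+s_{i-1}$, so concavity gives $\Gamma(s+s_i)-\Gamma(s)\le g_i$. Switching $i$ increases $v+w$ by at least $Gs_i/(2\bar s)>0$.

(b) *Only block $0$ is unswitched.* Switching it increases $v+w$ by $g_0-\omega(\bar s)=G/2>0$.

(c) *Block $0$ is switched and some $i\ge1$ is not.* Then $s+s_i\le0$. Switching $i$ increases $v+w$ by $g_i+\mu s_i>0$.

Since $q(A\setminus Y^0)=q(Y^0)$, Lemma 2 gives the result. $\square$

**Theorem 2.** *For $T\ge2$, a competitive and wash-proof rule maximizes welfare in every market $A$ that contains only block orders.*

*Proof.* Choose $\delta$ so that all quantities lie in $\Lambda$, and suppose that $Y=f(A)$ is not optimal. Relative to $Y$, take an inclusion-minimal set $E$ of switches with $m(E)=0$ and $G=g(E)>0$. No non-empty proper subset $E'$ has $m(E')=0$, since otherwise $E'$ or $E\setminus E'$ would contradict minimality.

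Split $E$ into the sets $E_+$ and $E_-$ of switches with $m_j\ge0$ and $m_j\le0$. Both are non-empty, and $E_+$ is the only subset of $E$ with total $m(E_+)$.

Add a large reserve $D$ with total $0$. It is accepted by Lemma 3, so it is a wash set and $f(A\cup D)=Y\cup D$. Offset $A\setminus E$ and remove it. This leaves a large reserve $D'$ with
$$f(E\cup D')=(Y\cap E)\cup D'. \tag{3}$$

Now add a sell block $c$ with quantity $-m(E_+)$ and value $-g(E_+)+G/2$. By Lemma 3, $f(E\cup\{c\}\cup D')$ contains $D'$. Balance leaves three possibilities.

(a) *Nothing is switched and $c$ is rejected.* Offset $E_-$ and remove it. In the remaining market, switching $E_+$ and accepting $c$ is balanced and gains $G/2$. The rule does not do so, contradicting Lemma 4.

(b) *Exactly $E_+$ is switched and $c$ is accepted.* Offset $E_+$ and remove it. Switching $E_-$ and rejecting $c$ is balanced and gains $g(E_-)+g(E_+)-G/2=G/2$. This again contradicts Lemma 4.

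(c) *All of $E$ is switched and $c$ is rejected.* Removing $c$ contradicts (3).

Lemmas 3 and 4 were applied to finitely many sets of blocks and totals, none of which depends on $D$. One sufficiently large $D$ therefore serves for all of them. $\square$

## 4 Markets with Hourly Orders

Theorem 2 lets us compare selections that leave the same net quantity to the hourly orders. To compare different net quantities, we use tokens that move this quantity in small steps.

Let $F_t(\eta_t)$ be the largest value of the hourly orders of period $t$ when their net purchase is $\eta_t$. This function is concave and piecewise quadratic, with rational breakpoints. The sum $F(\eta)=\sum_tF_t(\eta_t)$ is defined on a box $X$, and
$$W_M(Y)=v(Y)+F(-q(Y)).$$

### 4.1 Comparison with a vertex of the box

**Lemma 5.** *If $Y^*$ is feasible and $\eta^*=-q(Y^*)$ is a vertex of $X$, then $W_M(f(M))\ge W_M(Y^*)$.*

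*Proof.* Suppose that $W^*=W_M(Y^*)$ exceeds $W_M(f(M))$.

*Step 1: a grid.* Choose a rational $\varepsilon>0$ such that
$$W^*-2\varepsilon\|\eta-\eta^*\|_1>W_M(f(M))\qquad\text{for all }\eta\in X.$$
Choose $\delta$ so that all block quantities, and all endpoints and breakpoints of the $F_t$, are multiples of $\delta$. Take it small enough that the slope of each $F_t$ varies by less than $\varepsilon/2$ on each grid interval. Let $X_\delta=X\cap\Lambda$.

Put $\sigma_t=1$ if $\eta^*_t$ is the upper endpoint of its interval, and $\sigma_t=-1$ otherwise. For rational weights $\varepsilon_t\in[\varepsilon,2\varepsilon]$ to be fixed below, define
$$\psi(\eta)=W^*+\sum_t\sigma_t\varepsilon_t(\eta_t-\eta_t^*),\qquad \Phi=F-\psi.$$
Then
$$\psi(\eta)>W_M(f(M))\qquad\text{for all }\eta\in X. \tag{4}$$

For each $\zeta\in X_\delta\setminus\{\eta^*\}$, choose a period $t=t(\zeta)$ with $\zeta_t\ne\eta_t^*$. Put $\zeta^+=\zeta+\sigma_t\delta e_t$, which is one step closer to $\eta^*$.

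For each period $s$, choose a grid interval with endpoint $\zeta_s$, taking the one between $\zeta_t$ and $\zeta^+_t$ when $s=t$. Let $\kappa_s^\zeta$ be the slope of the chord of $F_s$ over that interval, or $0$ if period $s$ has no hourly orders. Put $\pi^\zeta_s=\kappa_s^\zeta-\sigma_s\varepsilon_s$. By concavity,
$$\zeta\text{ and }\zeta^+\text{ both maximize }\Phi(\eta)-\pi^\zeta\cdot\eta\text{ over }X_\delta. \tag{5}$$

Fix the weights so that no block of $M$ is ATM at any $\pi^\zeta$. This excludes only finitely many hyperplanes. Let $Y_\zeta$ be the set of blocks of $M$ that are ITM at $\pi^\zeta$.

*Step 2: the auxiliary orders.* Define new tokens by the following pairs $(u,w)$.

| Token | $u$ | $w$ |
|---|---|---|
| $\tau_*$ | $0$ | $0$ |
| $\tau_\zeta$ | $-\zeta-q(Y_\zeta)$ | $-\Phi(\zeta)-v(Y_\zeta)$ |
| $\tau'_\zeta$ | $-\zeta^+-q(Y_\zeta)$ | $-\Phi(\zeta^+)-v(Y_\zeta)-\varepsilon\delta/2$ |

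Each token is a buy block with quantity $K+u$ and value $w$. Here $K\in\Lambda$ has all entries larger than $\operatorname{vol}(M)+\sum\|u\|_1$, the sum being over all tokens. Add these tokens to $M$, together with an anchor of quantity $-K$ and value $B$, and a large reserve with total $0$.

Consider a dispatch that accepts the anchor and the whole reserve. By the size of $K$, it accepts exactly one token. Let $Y$ be its accepted blocks from $M$ and $\eta$ its hourly net purchase, so that $\eta+q(Y)+u=0$. If the token is $\tau_\zeta$, then with $\pi=\pi^\zeta$,
$$\begin{aligned}v(Y)+w+\Phi(\eta)={}&\big[v(Y)-\pi\cdot q(Y)\big]-\big[v(Y_\zeta)-\pi\cdot q(Y_\zeta)\big]\\&+\big[\Phi(\eta)-\pi\cdot\eta\big]-\big[\Phi(\zeta)-\pi\cdot\zeta\big]\ \le\ 0.\end{aligned}\tag{6}$$
Since no block is ATM, equality requires $Y=Y_\zeta$, and hence $\eta=\zeta$. If the token is $\tau'_\zeta$, the same computation and (5) give
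$$v(Y)+w+\Phi(\eta)\le-\varepsilon\delta/2. \tag{7}$$

*Step 3: the choice of the rule.* Apply $f$ to the enlarged market, and let $\eta\in X_\delta$ be the resulting hourly net purchase. Offset all hourly orders together and remove them. By Theorem 2, the remaining selection is optimal in the remaining market.

That market has a feasible selection containing the anchor, all remaining reserve blocks and one token, with $v(Y)+w+\Phi(\eta)=0$. Indeed, take $(Y_\eta,\tau_\eta)$ if $\eta\ne\eta^*$, and $(Y^*,\tau_*)$ otherwise.

Let $B$ exceed the sum of the absolute values of the tokens and of the blocks of $M$. Then the rule must also accept the anchor and the whole reserve, and its choice satisfies
$$v(Y)+w+\Phi(\eta)\ge0. \tag{8}$$

If its token were $\tau_*$, the auxiliary orders would form a wash set and $Y=f(M)$. Then (8) would read $W_M(f(M))\ge\psi(\eta)$, contradicting (4). By (6)–(8), the token is therefore some $\tau_\zeta$, and $\eta=\zeta$.

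*Step 4: a further step is an equilibrium.* Let $t=t(\zeta)$. Take the submarket formed by the hourly orders of period $t$, the tokens $\tau_\zeta$ and $\tau'_\zeta$, and accepted reserve blocks offsetting them. Replacing $\tau_\zeta$ by $\tau'_\zeta$, and moving the hourly net purchase to $\zeta_t^+$, preserves its balance.

Let $p_t$ be the one-sided derivative of $F_t$ at $\zeta_t^+$, taken from the side of $\zeta_t$. This price supports an optimal hourly execution at $\zeta_t^+$. The surplus of $\tau'_\zeta$ exceeds that of $\tau_\zeta$ by
$$\sigma_t\delta\,(p_t-\kappa_t^\zeta)+(\varepsilon_t-\varepsilon/2)\delta>0,$$
whatever the prices in the other periods.

Both tokens buy the same positive quantity in any other period. We can therefore choose the other prices so that $\tau_\zeta$ is OTM and $\tau'_\zeta$ is ITM. These prices do not depend on the reserve, and there are finitely many $\zeta$, so the reserve is ITM when $B$ is large. We obtain a strict equilibrium, contradicting Lemma 1(i). $\square$

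### 4.2 Proof of Theorem 1

*Proof.* Suppose that $f(M)$ is not optimal. We reduce to the situation of Lemma 5.

Let $(x^*,Y^*)$ be a rational optimal dispatch, with supporting prices $p^*$ and hourly net purchase $\eta^*$. Cut each hourly order at its execution point, which does not change $f(M)$.

Each hourly order is now either *low* or *high*, meaning that $x^*$ gives it its smallest or its largest possible net purchase. Per unit of net purchase, all marginal values of a low order of period $t$ are at most $p_t^*$. Those of a high order are at least $p_t^*$.

Choose $\delta$ so that all quantities are multiples of it, and add a large reserve $D$ with total $0$. Let $S=f(M\cup D)$. Then
$$W_{M\cup D}(S)<W_{M\cup D}(Y^*\cup D). \tag{9}$$
If $D\subseteq S$, this holds because $S=f(M)\cup D$. Otherwise it holds because $B$ is large.

Put $\eta=-q(S)$. Let $I$ consist of the low orders of the periods with $\eta_t\le\eta_t^*$, and the high orders of the other periods. We claim that some cleared dispatch $(x,S)$ agrees with $x^*$ on $I$.

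Consider a period with $\eta_t\le\eta^*_t$. If a low order is above its minimum, then some high order is below its maximum. Transferring net purchase from the first to the second does not decrease value. Finitely many maximal transfers put all low orders at their minimum. The other periods are symmetric, which proves the claim.

Offset $I$ by a set $D_1\subseteq S\cap D$, and remove $I\cup D_1$. In the resulting market $M'$, the rule selects $S\setminus D_1$. The selection $Y^*\cup(D\setminus D_1)$ is also feasible in $M'$. It is strictly better by (9), since the same executions have been removed from both dispatches.

In each period, the remaining hourly orders are either all high or all low. The hourly net purchase of the better selection is thus a vertex of the box of $M'$. This contradicts Lemma 5. $\square$

## 5 Consequences for European Market Rules

Theorem 1 shows that wash sets have some effect, but not that anyone benefits from it. For EMM, the effect can be chosen by the participant who submits them.

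### 5.1 Choosing prices without trading

Let $\varphi(p)$ describe a participant's preferences over prices, for example the value of its forward contracts.

**Theorem 3.** *Let $T\ge1$, with no limits on the number and size of blocks. Fix a compact set $\Pi\subset\mathbb R^T$, a continuous function $\varphi:\mathbb R^T\to\mathbb R$, and numbers $\varepsilon,V>0$ and $\theta\in(0,1]$. There is a finite set $N$ of blocks, depending only on these data, such that the following holds for every market $M$ whose volume and maximum welfare are at most $V$.*

*(i) $N$ is a wash set of every dispatch of $M\cup N$.*

*(ii) Let $p$ be the prices of a European solution of $M\cup N$ whose welfare is at least $\theta$ times the EMM optimum. Then $\varphi(p)\ge\varphi(p')-\varepsilon$ for all prices $p'\in\Pi$ of European solutions of $M$.*

*Proof.* For a small rational $\rho>0$, cover $\Pi$ by finitely many simplices
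$$\Delta_k=\{p:\ p\ge a^k,\ \mathbf 1\cdot(p-a^k)\le\rho\},\qquad a^k\in\mathbb Q^T,$$
on each of which $\varphi$ varies by at most $\varepsilon/2$. Number them so that $\varphi(a^k)$ is non-decreasing. Choose rational sizes recursively, with
$$Q_k>V+\sum_{l<k}Q_l,\qquad \theta\rho Q_k>V+\rho\sum_{l<k}Q_l. \tag{10}$$

Group $k$ contains, for each period $t$, a block selling $Q_k$ in that period at limit $a_t^k$. It also contains one block with quantity $Q_k\mathbf 1$ and value $Q_k(\mathbf 1\cdot a^k+\rho)$. The group has total quantity zero and total value $\rho Q_k$. None of its blocks is OTM exactly when $p\in\Delta_k$. Let $N$ be the union of the groups.

(i) Suppose some group is partly accepted, and let $k$ be the largest such index. In some period its net quantity is $\pm Q_k$. Groups of larger index contribute zero. By (10), the groups of smaller index and $M$ cannot restore balance. Hence each group is accepted or rejected as a whole.

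(ii) Take a European solution of $M$ with prices $p'\in\Delta_k$. Its welfare is non-negative, being a sum of non-negative surpluses. Adding group $k$ gives a European solution of $M\cup N$ with welfare at least $\rho Q_k$.

By (10), any solution within a factor $\theta$ of the optimum accepts a group $l\ge k$. Its prices lie in $\Delta_l$, so
$$\varphi(p)\ge\varphi(a^l)-\varepsilon/2\ge\varphi(a^k)-\varepsilon/2\ge\varphi(p')-\varepsilon.\qquad\square$$

**Remark 2.** Minimizing the opportunity costs of rejected blocks, as suggested in [7], does not prevent such steering. Submit one group of size $Q$ whose simplex contains the prices of a European solution of $M$. The surpluses of its blocks sum to $\rho Q$ at any prices, so rejecting it costs at least $\rho Q$. For large $Q$, the group is accepted and the prices lie in its simplex.

### 5.2 One period and small blocks

The incompatibility with European rules also has a direct proof, which needs neither a second period nor large blocks.

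**Theorem 4.** *Let $T\ge1$, and let $f$ be a competitive rule whose selections always belong to European solutions. There is a market with four blocks in which removing a wash set of blocks changes the uniquely determined price of the first period.*

*Proof.* Place all orders in the first period. One hourly order sells 10 with marginal price rising from $0$ to $10$, and another buys 10 with marginal price falling from $0$ to $-10$. The price then equals the net purchase of the accepted blocks, which are chosen among the following.

| Block | Side | Quantity | Limit price |
|---|---|---|---|
| $a$, $a'$ | buy | 1 each | $3/2$ |
| $b$ | buy | 2 | $1/2$ |
| $c$ | sell | 3 | $-1/2$ |

Without $c$, a European solution can accept neither $b$ nor both of $a,a'$. With $c$, it must accept $b$ and exactly one of $a,a'$. Up to symmetry, there are three cases.

- The rule accepts nothing, at price 0. Removing $a',b,c$ leaves a strict equilibrium accepting $a$, at price 1.
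- The rule accepts $a$, at price 1. Removing $a'$ leaves a strict equilibrium accepting $a,b,c$, at price 0.
- The rule accepts $a,b,c$, at price 0. Removing these three leaves a strict equilibrium accepting $a'$, at price 1.

In each case, the removed blocks form a wash set. $\square$

Multiplying the blocks' quantities and limit prices by a small factor fits this example under any cap on block sizes. The price change shrinks by the same factor.

## 6 Conclusions

For one area, at least two periods and unrestricted bids, welfare maximization is the only deterministic wash-proof extension of Walrasian equilibrium, up to the treatment of ties. In this setting, a designer who wants both equilibrium outcomes and immunity to wash orders must give up strict linear pricing without losses, and must solve an NP-hard problem exactly. Theorem 3 also gives a strategic reason for limiting block orders under European rules.

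These results concern the dispatch. They do not show that a given system of side payments resists manipulation, nor that the strategy of Theorem 3 is available under the order limits of actual exchanges. Two questions remain open: whether the full characterization extends to coupled areas with a fixed network, and what remains of it when limit prices and block sizes are capped.

## A Remaining proofs for Section 3

**The converse in Theorem 1.** Among selections of maximum welfare, prefer the one that contains the highest-priority block on which they differ. This rule is competitive, since the selection of a strict equilibrium is the unique welfare maximizer.

Let $N$ be a wash set of a cleared dispatch $(x,f(M))$. Any dispatch of $M\setminus N$ can be combined with the executions of $N$ to give a dispatch of $M$. This combination preserves welfare differences and priority comparisons. So no selection of $M\setminus N$ is preferred to $f(M)\setminus N$, and the rule is wash-proof. $\square$

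**The characterization fails for $T=1$.** Replace every limit price and every marginal hourly price $P$ by $P^3$. Maximize the resulting welfare, with the same tie-breaking.

Merit order is unchanged, so the cleared dispatches are the same, and the preceding argument shows that this rule is wash-proof. A strict equilibrium at price $p$ becomes a strict equilibrium at price $p^3$, so the rule is competitive.

In the market of Corollary 1(i), accepting the three blocks has transformed welfare $2\cdot 27-125<0$. The rule rejects them, although their true welfare is 1. $\square$
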